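\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sg}{\varsigma}
\allowdisplaybreaks

\begin{document}

\title{Semi-definite representations of linear size exist for only two $\alpha$-$z$ R\'enyi relative entropies of quantum channels}
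\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wilde expressed the measured R\'enyi relative entropies of channels, for rational orders, through semi-definite programs that are exact, affine in the Choi operators, and of size linear in the dimension. They asked for programs for the Petz, sandwiched, and $\alpha$-$z$ R\'enyi relative entropies. We prove that, among the $\alpha$-$z$ quantities with $\alpha\neq1$, only two have programs with these three properties: the fidelity and the Petz quantity of order two. For all other parameters obeying data processing, an exact program that is affine in the Choi operators has size $\Omega(d(\ln d)^{1/4})$ on channels with input dimension $d$ and output dimension four. No symmetry of the program and no uniformity in $d$ is assumed. It follows that the corresponding functions of states, including Lieb's function $\Tr[\rho^{\alpha}\sigma^{1-\alpha}]$ for $0<\alpha<1$, have no exact dimension-free representation. The proof degenerates a given program repeatedly and shows that a Hilbert--Mumford weight of its constraints grows faster than a small program permits.
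\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

R\'enyi relative entropies determine how fast the error probabilities of a quantum hypothesis test decay. The Petz quantity \cite{Petz} gives the direct exponent \cite{Hayashi,Nagaoka}, and the sandwiched quantity \cite{MDSFT,WWY} gives the strong converse exponent \cite{MO}. Both belong to the $\alpha$-$z$ family \cite{AD}. Optimizing over input states turns each of them into a distinguishability measure for channels \cite{CMW}, for which there is usually no closed formula.

Such measures are commonly computed by semi-definite programming, and the best programs have three properties. They are exact. The Choi operators enter them affinely, so that the channels can themselves become variables of a larger optimization. Finally, their size is linear in the product $d_Ad_B$ of the input and output dimensions. Programs of this kind are known for geometric R\'enyi relative entropies \cite{FF}. Huang and Wilde \cite{HW} found them for the measured R\'enyi relative entropies of all rational orders. They stressed the linear size, and they closed by asking for programs for the Petz, sandwiched, and $\alpha$-$z$ relative entropies of channels.

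Earlier work on these quantities gives up at least one of the three properties. Fawzi and Saunderson \cite{FS} represent the Petz quantity of $d$-dimensional states exactly, using matrix inequalities of size $2d^2$. The programs of \cite{FSP,KW} for the relative entropy of states and channels are approximate. He, Saunderson, and Fawzi \cite{HSF} treat the sandwiched quantity of states with a barrier function in place of a semi-definite program.

Less is known about obstructions. Counting dimensions gives only a linear lower bound. The methods of \cite{Sch,Faw,BKT} and \cite{LRS} start from nonnegative functions that lack suitable sums-of-squares decompositions. We know of no earlier superlinear lower bound for an $\alpha$-$z$ quantity with rational parameters in the data-processing range.

\subsection{Summary of results}

Our main result, Theorem~\ref{thm:main}, determines when the question of \cite{HW} has an answer with all three properties. For $\alpha\ne1$, this happens precisely when $(\alpha,z)$ is $(1/2,1/2)$ or $(2,1)$. For every other pair obeying data processing, an exact program that is affine in the Choi operators has size $\Omega(d(\ln d)^{1/4})$ when $d_A=d$ and $d_B=4$. This covers the Petz orders in $(0,1)\cup(1,2)$ and the sandwiched orders in $(1/2,1)\cup(1,\infty)$. The program may have arbitrary coefficients and any number of variables, and it may be designed separately for each~$d$.

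The proof has three parts. First, a program of size $N$ yields optimality certificates made of blocks of size $O(N/d+1)$, all obeying the same linear constraints (Proposition~\ref{prop:blocks}). Second, a scaling limit reduces each nonexceptional $\alpha$-$z$ quantity to the function
\begin{equation}
F(w,X)=\sum_{u,v}w_u^{\theta}w_v^{1-\theta}\|X_{uv}\|^2,\qquad0<\theta<1.\label{eq:F}
\end{equation}
Third, we use the symmetries of $F$ to pass from one system of certificates to a more degenerate one. After $j$ steps, a normalized Hilbert--Mumford weight of the constraint space is at least a constant times $j$. The Cauchy--Schwarz inequality bounds the same weight by a constant times $\sqrt j$ times the squared block size. About $\log_2d$ steps are possible, and the lower bound follows.

Several tools are borrowed. Positive semi-definite factorizations come from \cite{GPT}, and their rescaling from \cite{BDP,LRS}. Differentiating a semi-algebraic factorization at a generic point is an idea of Scheiderer \cite{Sch}, in the form given by Fawzi \cite{Faw}. The weight of a subspace is a notion from geometric invariant theory \cite{Kempf}.

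Corollary~\ref{cor:states} shows that the same quantities have no exact dimension-free representation for states. In the other direction, Proposition~\ref{prop:positive} gives exact programs of quadratic size for the Petz and sandwiched quantities of channels, at rational orders in the data-processing range and for positive definite Choi operators. Their data depend nonlinearly on the Choi operators.

Our bound is only slightly superlinear, and we do not determine the true minimal size. It does not apply to approximate programs (Remark~\ref{rem:approx}).

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:az} defines the quantities and states the main theorem. Section~\ref{sec:cert} proves the lower bound for \eqref{eq:F}, and Section~\ref{sec:reduction} transfers it to channels. Section~\ref{sec:other} treats states and other kinds of programs, and Section~\ref{sec:conclusion} lists open questions. The appendix contains a $2\times2$ calculation.

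\section{Notation and Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional. We write $\mathbb{M}_N$ for the complex $N\times N$ matrices with the Hilbert--Schmidt inner product, and $\mathbb{P}_N$ for the positive semi-definite ones. A bar denotes entrywise conjugation. Subspaces converge when their orthogonal projections do.

\subsection{Semi-algebraic maps}

We use the following facts \cite{BCR}. A set defined by a first-order formula in semi-algebraic data is semi-algebraic, and a semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic map on $\mathbb{R}^m$ is differentiable on a dense open set. A bounded semi-algebraic curve $\lambda\mapsto f(\lambda)$ converges as $\lambda\downarrow0$.

\subsection{Positive semi-definite factorizations}

The \emph{size} of a system of linear matrix inequalities is the sum of the sizes of its matrices. Linear equations are allowed and are not counted. The next statement is the standard consequence of semi-definite duality given in \cite{GPT}.

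\begin{lemma}\label{lem:GPT}
Let $\mathcal{D}$ be a linear image of the feasible set of a system of size $N$. There are matrices $P(x),P'(f)\in\mathbb{P}_{N+1}$ such that $f(x)=\Tr[P(x)P'(f)]$ for all $x\in\mathcal{D}$ and all affine functions $f$ that are nonnegative on $\mathcal{D}$.
\end{lemma}

\begin{lemma}\label{lem:John}
Let $\cK\subseteq\mathbb{P}_N$ be compact and convex, and let $V$ be the span of the ranges of its elements. If $A\in\cK$ maximizes the determinant on $V$, then $P\le NA$ for all $P\in\cK$.
\end{lemma}

\begin{proof}
The derivative of $\ln\det$ at $A$ in the direction $P-A$ is nonpositive. Hence $\Tr[A^{-1}P]\le N$, with the inverse taken on $V$.
\end{proof}

\subsection{Weights of subspaces}\label{sec:weights}

Let $\W$ be a vector space with a basis whose elements carry real weights $\omega_i$. Let $\W_{>s}$ and $\W_{\le s}$ be the spans of the basis vectors with weight $>s$ and $\le s$. Given a subspace $\cS$ of dimension $m$, call a set $I$ of $m$ coordinates \emph{basic} if the corresponding Pl\"ucker coordinate of $\cS$ is nonzero. With $\omega(I)\coloneqq\sum_{i\in I}\omega_i$, define
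\begin{equation}
\mu(\cS,\omega)\coloneqq\min_{I\text{ basic}}\omega(I),\qquad
\kappa(\cS,\omega)\coloneqq\max_{I\text{ basic}}\omega(I)-\mu(\cS,\omega).
\end{equation}
Choosing coordinates greedily gives, for any $b\le\min_i\omega_i$,
\begin{align}
\mu(\cS,\omega)&=bm+\int_b^\infty\dim(\cS\cap\W_{>s})\,ds,\label{eq:mu}\\
\kappa(\cS,\omega)&=\int_{\mathbb{R}}\big[m-\dim(\cS\cap\W_{\le s})-\dim(\cS\cap\W_{>s})\big]\,ds.\label{eq:kappa}
\end{align}
By \eqref{eq:mu}, $\mu$ depends only on $\cS$ and the filtration $(\W_{>s})_s$. If both converge while the list of weights stays fixed, then $\mu$ cannot drop in the limit.

For $t>0$, let $t^{\omega}$ multiply the $i$th coordinate by $t^{\omega_i}$. It multiplies the $I$th Pl\"ucker coordinate by $t^{\omega(I)}$. Therefore $t^{-\omega}\cS$ converges as $t\downarrow0$, and the basic sets of the limit are those basic sets of $\cS$ that maximize $\omega(I)$. If $t^\omega\cS=\cS$ for all $t$, then $\omega(I)$ is the same for all basic sets.

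\section{$\alpha$-$z$ R\'enyi relative entropy of channels}\label{sec:az}

\subsection{Definition and basic properties}

Fix $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$. Set $p\coloneqq\alpha/z$ and $q\coloneqq(1-\alpha)/z$, and let $\sg$ be the sign of $1-\alpha$. For positive definite $\rho$ and $\sigma$, define \cite{AD}
\begin{equation}
Q_{\alpha,z}(\rho\|\sigma)\coloneqq\Tr\big[(\sigma^{q/2}\rho^p\sigma^{q/2})^z\big],\qquad
D_{\alpha,z}\coloneqq\frac{1}{\alpha-1}\ln Q_{\alpha,z}.
\end{equation}
The Petz case is $z=1$, and the sandwiched case is $z=\alpha$. By Zhang's theorem \cite{Zhang}, $D_{\alpha,z}$ obeys data processing, or equivalently $\sg Q_{\alpha,z}$ is jointly concave in every dimension, if and only if
\begin{equation}
\alpha<1,\ \ p,q\in(0,1],\qquad\text{or}\qquad\alpha>1,\ \ p\in[1,2],\ \ q\in[-1,0).\label{eq:range}
\end{equation}
For positive definite $W,J,K$, let
\begin{equation}
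\Phi(W,J,K)\coloneqq Q_{\alpha,z}(W^{1/2}JW^{1/2}\|W^{1/2}KW^{1/2}).
\end{equation}

\begin{definition}[Channel quasi-entropy]
For channels $\cN_{A\to B}$ and $\cM_{A\to B}$ with positive definite Choi operators $J^{\cN}_{RB}$ and $J^{\cM}_{RB}$, set
\begin{equation}
\sg Q_{\alpha,z}(\cN\|\cM)\coloneqq\inf_{\rho_R>0,\ \Tr[\rho_R]=1}\sg\Phi(\rho_R\otimes I_B,J^{\cN},J^{\cM}).\label{eq:channel}
\end{equation}
\end{definition}

In the range \eqref{eq:range}, this is the usual optimization over inputs with a reference system; see \cite{CMW,HW}.

\begin{proposition}\label{prop:Phi}
The function $\Phi$ is smooth, additive on direct sums, and homogeneous of degree one in $W$ and in $(J,K)$. For invertible $G$,
\begin{equation}
\Phi(W,GJG^\dag,GKG^\dag)=\Phi(G^\dag WG,J,K).\label{eq:cov}
\end{equation}
In the range \eqref{eq:range}, $\sg\Phi$ is concave in $(J,K)$ and convex in $W$.
\end{proposition}

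\begin{proof}
The first claims are immediate. Equation \eqref{eq:cov} follows from the polar decomposition of $W^{1/2}G$, and concavity is Zhang's theorem. If $W=W_1+W_2$, data processing under the instrument with operators $W_i^{1/2}W^{-1/2}$ shows that $\sg\Phi$ is subadditive in $W$. Together with homogeneity, this gives convexity.
\end{proof}

\subsection{Size of semi-definite representations}

\begin{definition}[Representation]\label{def:rep}
A representation of $Q_{\alpha,z}$ in dimensions $(d_A,d_B)$ is an identity of one of the forms
\begin{align}
\sg Q_{\alpha,z}(\cN\|\cM)&=\inf_\xi\big\{f(\xi,J^{\cN},J^{\cM}):L(\xi)\ge0\big\},\label{eq:form1}\\
\sg Q_{\alpha,z}(\cN\|\cM)&=\sup_\xi\big\{f(\xi,J^{\cN},J^{\cM}):L(\xi,J^{\cN},J^{\cM})\ge0\big\},\label{eq:form2}
\end{align}
valid for all channels of these dimensions with positive definite Choi operators. Here $\xi$ is a real vector, and $L\ge0$ is a system of affine matrix inequalities and equations. In \eqref{eq:form1}, $f$ is separately affine in $\xi$ and in $(J^\cN,J^\cM)$. In \eqref{eq:form2}, it is jointly affine. The size of the representation is the size of $L$.
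\end{definition}

The exact programs of \cite{HW} have the form \eqref{eq:form1}.

\begin{theorem}\label{thm:main}
Let $(\alpha,z)$ satisfy \eqref{eq:range} and differ from $(1/2,1/2)$ and $(2,1)$. There is a constant $c_{\alpha,z}>0$ such that, for all sufficiently large $d$, every representation of $Q_{\alpha,z}$ in dimensions $(d,4)$ has size at least
\begin{equation}
c_{\alpha,z}\,d\,(\ln d)^{1/4}.
\end{equation}
Consequently, for $\alpha\in(0,1)\cup(1,\infty)$ and $z>0$, representations of size $O(d_Ad_B)$ exist in all dimensions if and only if $(\alpha,z)\in\{(1/2,1/2),(2,1)\}$.
\end{theorem}

The proof is completed in Section~\ref{sec:proof}.

\section{Certificates for a quadratic function}\label{sec:cert}

\subsection{Definition and basic properties}

Fix $\theta\in(0,1)$ and put $\theta_*\coloneqq\min\{\theta,1-\theta\}$. An \emph{instance} $(w,X)$ consists of numbers $w_1,\dots,w_n>0$ and vectors $X_{uv}\in\C^k$ for $1\le u,v\le n$. Its value is given by \eqref{eq:F}, and we set
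\begin{equation}
X'_{uv}\coloneqq(w_u/w_v)^{\theta-1/2}X_{uv}.
\end{equation}
Let $\W\coloneqq\mathbb{M}_N\oplus\C^k\oplus\C^k$, with the standard inner product. The next definition describes the primal and dual optimal solutions of a program for $F$ whose linear constraints are the same on every block.

\begin{definition}[Certificate family]\label{def:family}
A certificate family of type $(N,k,n)$ consists of a subspace $\cS\subseteq\W$ and matrices $P_0,P'_0\in\mathbb{P}_N$ with $\Tr[P_0P_0']=0$, having the following property. Put $c(P)\coloneqq\Tr[PP_0']$ and $c'(P')\coloneqq\Tr[P_0P']$. There is a constant $C$ such that every instance admits block matrices $(P_{uv}),(P'_{uv})\in\mathbb{P}_{nN}$, called its certificates, with
\begin{enumerate}
\item[(a)] $(P_{uv}-\delta_{uv}P_0,X_{uv},\overline{X_{vu}})\in\cS$ and $(P'_{uv}-\delta_{uv}P'_0,X'_{uv},\overline{X'_{vu}})\in\cS^\perp$;
\item[(b)] $\sum_{u,v}\sqrt{w_uw_v}\,\Tr[P_{vu}P'_{uv}]=0$;
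\item[(c)] $P_{uu}\le C(1+c(P_{uu}))I$ and $P'_{uu}\le C(1+c'(P'_{uu}))I$.
\end{enumerate}
\end{definition}

We call $P\in\mathbb{P}_N$ \emph{primal with label $X\in\C^k$} if $(P-P_0,X,\overline X)\in\cS$. \emph{Dual} matrices are defined in the same way from $P'_0$ and $\cS^\perp$. Such a matrix is \emph{controlled} if it satisfies the inequality in (c). By enlarging $C$, we may assume that $P_0$ and $P_0'$ are controlled.

\begin{lemma}\label{lem:basic}
Conditions (a) and (b) imply the following.
\begin{enumerate}
\item If $P$ is primal with label $X$ and $P'$ is dual with label $Y$, then
\begin{equation}
\Tr[PP']=c(P)+c'(P')-2\operatorname{Re}X^\dag Y.\label{eq:pair}
\end{equation}
\item The certificates of $(w,X)$ satisfy
\begin{equation}
\sum_uw_u\big(c(P_{uu})+c'(P'_{uu})\big)=2\operatorname{Re}\sum_{u,v}\sqrt{w_uw_v}\,X_{uv}^\dag X'_{uv}=2F(w,X).\label{eq:cost}
\end{equation}
\item Every $X\in\C^k$ is the label of a primal $P$ and a dual $P'$ with $\Tr[PP']=0$.
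\item In part 1, $\|X\|^2\le2c(P)$ and $\|Y\|^2\le2c'(P')$. Hence $\Tr[PP']\le3(c(P)+c'(P'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the orthogonality of $\cS$ and $\cS^\perp$. For part 2, sum the orthogonality relations from (a) with coefficients $\sqrt{w_uw_v}$ and use (b). For part 3, take $X_{uv}=\delta_{uv}X$. The terms of (b) with $u\ne v$ vanish by (a). The others are nonnegative, so they vanish too. Finally, parts 1 and 3 give a dual matrix with label $X/2$ and $c'\le\|X\|^2/2$. Inserting it into \eqref{eq:pair} gives $c(P)\ge\|X\|^2/2$. The dual bound is symmetric.
\end{proof}

A \emph{product weighting} $\omega$ of $\W$ is specified by a basis $(e_i)$ of $\C^N$ and real numbers $\xi_i$. It gives $e_ie_j^\dag$ the weight $\xi_i+\xi_j$, and it gives arbitrary weights to the $2k$ standard coordinates of $\C^k\oplus\C^k$. Its filtration depends on $(e_i)$ only through the flag of subspaces $\operatorname{span}\{e_i:\xi_i>s\}$, and it does so continuously. We write $\|\omega\|^2$ for the \emph{mean} of the squares of its $N^2+2k$ weights.

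\subsection{Grading a certificate family}

A real matrix $\Gamma=\diag(\gamma_1,\dots,\gamma_N)$ defines a left weight $\ell$ and a right weight $r$ on the standard basis of $\W$:
\begin{equation}
(\ell,r)\coloneqq\begin{cases}(\gamma_i,\gamma_j)&\text{on the $(i,j)$ matrix entry},\\(\theta,1-\theta)&\text{on the first copy of $\C^k$},\\(1-\theta,\theta)&\text{on the second copy of $\C^k$}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:grading}
Given a certificate family with subspace $\cS$ and a product weighting $\omega$, there is a family of the same type, with subspace $\cS_0$, and a diagonal matrix $0\le\Gamma\le I$ with the following properties.
\begin{enumerate}
\item Some product weighting $\omega_0$ of the standard basis satisfies $\|\omega_0\|=\|\omega\|$ and $\mu(\cS_0,\omega_0)\ge\mu(\cS,\omega)$.
\item $t^{\ell+r}\cS_0=\cS_0$ for all $t>0$.
\item There is a constant $C$ and a choice of certificates such that, for all $t>0$,
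\begin{equation}
c(P)<t^2\ \Rightarrow\ P\le Ct^{2\Gamma},\qquad c'(P')<t^2\ \Rightarrow\ P'\le Ct^{2I-2\Gamma}.\label{eq:graded}
\end{equation}
Here $P$ is $P_0$ or any $P_{uu}$, and $P'$ is $P'_0$ or any $P'_{uu}$.
\item $\kappa(\cS_0,\ell)\ge2\theta_*k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: move to a generic label.} By Lemma~\ref{lem:basic}, we can select semi-algebraically a primal $P(X)$ and a dual $P'(X)$ with label $X$ and $\Tr[P(X)P'(X)]=0$. Let $X_0$ be a point at which $P(X)^{1/2}$ is differentiable. Replace $(P_0,P'_0)$ by $(P(X_0),P'(X_0))$, and assign to $(w,X)$ the old certificates of $(w,(X_{uv}+\delta_{uv}X_0))$. Conditions (a) and (b) hold with the same $\cS$. Condition (c) holds with a larger constant, because Lemma~\ref{lem:basic} gives
\[
\Tr[PP'(X_0)]\ge\tfrac12c(P)-4\|X_0\|^2
\]
for primal $P$, and similarly on the dual side. From now on we use this translated family. With $S\coloneqq P_0^{1/2}$, differentiation at $X_0$ provides matrices $S_X$ such that
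\begin{equation}
(S_XS^\dag+SS_X^\dag,\,X,\,\overline X)\in\cS\qquad\text{for all }X\in\C^k.\label{eq:tangent}
\end{equation}

\emph{Step 2: choose a frame at each scale.} For $0<\lambda\le1$, let
\[
\cK_\lambda\coloneqq\{P+\lambda^2I:P\text{ is primal and controlled},\ c(P)\le\lambda^2\}.
\]
This set is compact and convex. Its unique element $A(\lambda)$ of largest determinant is semi-algebraic in $\lambda$. Put $g(\lambda)\coloneqq A(\lambda)^{1/2}$. For controlled $P$ and $P'$ with $c(P),c'(P')\le\lambda^2$, we have
\begin{equation}
P\le NA(\lambda),\qquad g(\lambda)P'g(\lambda)\le(6+2CN)\lambda^2I.\label{eq:frames}
\end{equation}
The first bound is Lemma~\ref{lem:John}. The second follows by estimating $\Tr[A(\lambda)P']$ with Lemma~\ref{lem:basic} and (c).

Let $1\le t\le1/\lambda$. If $P+\lambda^2I\in\cK_\lambda$, then $P+t^2\lambda^2I\in\cK_{t\lambda}$. If $M\in\cK_{t\lambda}$, then $t^{-2}M+(1-t^{-2})P_0\in\cK_\lambda$. Hence
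\begin{equation}
N^{-1}A(\lambda)\le A(t\lambda)\le Nt^2A(\lambda).\label{eq:doubling}
\end{equation}
It follows that $U(t)\coloneqq\lim_{\lambda\downarrow0}g(\lambda)^{-1}g(t\lambda)$ exists for every $t>0$. The map $U$ is a semi-algebraic homomorphism. It is therefore continuous and equal to $t^\Gamma$ for some matrix $\Gamma$. The function $t^\gamma\ln t$ is never semi-algebraic, and neither is $t^\gamma$ for nonreal $\gamma$. So $\Gamma$ is diagonalizable with real eigenvalues. By \eqref{eq:doubling}, they lie in $[0,1]$.

\emph{Step 3: pass to the limit.} Write $g=g(\lambda)$ and define
\[
R_\lambda(M,X,Y)\coloneqq(g^{-1}Mg^{-1},X/\lambda,Y/\lambda),\qquad\cS_0\coloneqq\lim_{\lambda\downarrow0}R_\lambda\cS.
\]
Apply $P\mapsto g^{-1}Pg^{-1}$ and $P'\mapsto\lambda^{-2}gP'g$ to $(P_0,P'_0)$ and to every block of the certificates of $(w,\lambda X)$. The results satisfy (a) and (b) for the instance $(w,X)$ and the subspace $R_\lambda\cS$, and the values of $c$ and $c'$ are divided by $\lambda^2$. By \eqref{eq:cost}, \eqref{eq:frames}, and \eqref{eq:doubling}, all these matrices stay bounded as $\lambda\downarrow0$. The images of $P_0$ and $P'_0$ converge, and for each instance we take a convergent subsequence of certificates. The limits satisfy (a) and (b) with $\cS_0$. By \eqref{eq:frames} at scale $t\lambda$, they also satisfy
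\[
P\le NU(t)U(t)^\dag\ \text{ if }c(P)<t^2,\qquad U(t)^\dag P'U(t)\le(6+2CN)t^2I\ \text{ if }c'(P')<t^2.
\]

The map $R_\lambda$ carries $\omega$ to a product weighting whose flag is the image of the original flag under $g(\lambda)^{-1}$. These flags converge, and $\mu$ does not drop in the limit. Replacing $\lambda$ by $t\lambda$ changes neither limit. So the limiting flag is invariant under $U(t)$, and $\cS_0$ is invariant under
\[
(M,X,Y)\mapsto(U(t)MU(t)^\dag,tX,tY).
\]
Choose an eigenbasis of $\Gamma$ adapted to the limiting flag, and let $V$ have these vectors as its columns. After the substitutions $P\mapsto V^{-1}P(V^{-1})^\dag$ and $P'\mapsto V^\dag P'V$, the matrix $\Gamma$ is diagonal and properties 1--3 hold. Condition (c) follows from \eqref{eq:graded} with $t^2=1+c(P)$ or $t^2=1+c'(P')$.

\emph{Step 4: bound $\kappa$.} Since $SS^\dag\le NA(\lambda)$ and $A(\lambda)\ge\lambda^2I$, the limits
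\[
T\coloneqq\lim_{\lambda\downarrow0}V^{-1}g(\lambda)^{-1}S,\qquad T_X\coloneqq\lim_{\lambda\downarrow0}\lambda V^{-1}g(\lambda)^{-1}S_X
\]
exist. Replacing $\lambda$ by $t\lambda$ gives $t^\Gamma T=T$ and $t^\Gamma T_X=tT_X$. Applying $\lambda R_\lambda$ to \eqref{eq:tangent} and passing to the limit gives
\[
(T_XT^\dag+TT_X^\dag,\,X,\,\overline X)\in\cS_0.
\]
The complex span $\mathcal{U}$ of these vectors projects onto $\C^k\oplus\C^k$. The matrix parts of its elements are supported on entries with $\ell\in\{0,1\}$. By part 3 of Lemma~\ref{lem:basic}, $\cS_0^\perp$ also projects onto $\C^k\oplus\C^k$.

Let $\Pi_s$ project onto the coordinates with $\ell\le s$, and consider the form $b_s(h,h')\coloneqq\langle\Pi_sh,h'\rangle$ on $\cS_0\times\cS_0^\perp$. It vanishes whenever $\Pi_sh=0$ or $\Pi_sh=h$. Its rank is therefore at most the integrand of \eqref{eq:kappa} for $\kappa(\cS_0,\ell)$. For $0<s<\theta_*$, the restriction of $b_{1-s}-b_s$ to $\mathcal{U}\times\cS_0^\perp$ is the inner product of the components in $\C^k\oplus\C^k$, which has rank $2k$. Thus $\operatorname{rank}b_s+\operatorname{rank}b_{1-s}\ge2k$. Integrating over $0<s<\theta_*$ proves property 4.
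\end{proof}

\subsection{Lower bound on the block size}

We now place two copies of a graded family at widely separated scales.

\begin{proposition}\label{prop:double}
Given a family of type $(N,k,2n)$ with subspace $\cS$ and a product weighting $\omega$, there is a family of type $(2N,4k,n)$ with subspace $\cS_+$ and a product weighting $\omega_+$ such that
\begin{equation}
\mu(\cS_+,\omega_+)\ge4\mu(\cS,\omega)+4\theta_*k,\qquad\|\omega_+\|^2\le\|\omega\|^2+2.
\end{equation}
\end{proposition}

\begin{proof}
First pass to the family of Proposition~\ref{prop:grading}. Letting $t\downarrow0$ in \eqref{eq:graded} shows that $\Gamma P_0=0$ and $\Gamma P_0'=P_0'$.

Write the $2n$ old indices as $ua$, with $1\le u\le n$ and $a\in\{1,2\}$. A new instance has numbers $w_u$ and vectors $X_{uv}=(X_{ua,vb})_{a,b}\in\C^{4k}$. The new ambient space is the direct sum of four copies of $\W$, indexed by $(a,b)$. Put $t_1=1$ and $t_2=t$, and consider the old instance
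\[
\tilde w_{ua}\coloneqq w_u/t_a^2,\qquad\tilde X_{ua,vb}\coloneqq t_a^{\theta}t_b^{1-\theta}X_{ua,vb}.
\]
It satisfies $F(\tilde w,\tilde X)=F(w,X)$ and $\tilde X'_{ua,vb}=t_a^{1-\theta}t_b^{\theta}X'_{ua,vb}$. From its certificates $\tilde P$ and $\tilde P'$, form
\[
P_{ua,vb}\coloneqq t_a^{-\Gamma}\tilde P_{ua,vb}\,t_b^{-\Gamma},\qquad P'_{ua,vb}\coloneqq t_a^{\Gamma-I}\tilde P'_{ua,vb}\,t_b^{\Gamma-I}.
\]
On the copy $(a,b)$, the primal vectors in (a) have been multiplied by $t_a^{-\ell}t_b^{-r}$ and the dual ones by $t_a^{\ell-1}t_b^{r-1}$. Hence (a) and (b) hold with $P_0\oplus P_0$, $P_0'\oplus P'_0$, and the subspace $\bigoplus_{a,b}t_a^{-\ell}t_b^{-r}\cS_0$.

The new value of $c$ at $u$ is $c_u=\sum_ac(\tilde P_{ua,ua})/t_a^2$. Applying \eqref{eq:graded} at the scale $t_a\sqrt{1+c_u}$ gives $P_{ua,ua}\le C(1+c_u)I$. The dual side is analogous. So (c) holds with the constant $2C$ for every $t$, and by \eqref{eq:cost} the certificates of each instance are bounded uniformly in $t$. Taking limits along subsequences, we obtain a family with
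\[
\cS_+=\bigoplus_{a,b}\cS_{ab},\qquad\cS_{ab}\coloneqq\lim_{t\downarrow0}t_a^{-\ell}t_b^{-r}\cS_0.
\]

Put $s_1=-1$ and $s_2=1$, and let $\omega_+\coloneqq\omega_0+s_a\ell+s_br$ on the copy $(a,b)$. This is a product weighting, given by the numbers $\xi_i+s_a\gamma_i$. The average of $\omega_+^2$ over $(a,b)$ is $\omega_0^2+\ell^2+r^2\le\omega_0^2+2$, which proves the bound on $\|\omega_+\|$.

By Section~\ref{sec:weights}, $\ell(I)+r(I)$ has a constant value $\tau$ on the basic sets of $\cS_0$. Let $\ell_{\max}$ and $\ell_{\min}$ be the extreme values of $\ell(I)$ on these sets. Every basic set of $\cS_{ab}$ is basic for $\cS_0$, so its $\omega_0$-weight is at least $\mu(\cS,\omega)$. Those of $\cS_{21}$ have $\ell(I)=\ell_{\max}$, and those of $\cS_{12}$ have $\ell(I)=\ell_{\min}$. The added weights on the copies $11$, $22$, $21$, $12$ are therefore
\[
-\tau,\qquad\tau,\qquad2\ell_{\max}-\tau,\qquad\tau-2\ell_{\min}.
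\]
Their sum is $2\kappa(\cS_0,\ell)\ge4\theta_*k$.
\end{proof}

\begin{theorem}\label{thm:core}
If there is a certificate family of type $(N,1,2^j)$, then
\begin{equation}
N^2+2\ge\theta_*\sqrt{j/2}.
\end{equation}
\end{theorem}

\begin{proof}
Start from $\omega=0$ and apply Proposition~\ref{prop:double} $j$ times. Each step multiplies $k$ by four and increases $\mu/k$ by at least $\theta_*$. At the end, $\mu\ge4^j\theta_*j$ and $\|\omega\|^2\le2j$, and the ambient space has dimension $4^j(N^2+2)$. By the Cauchy--Schwarz inequality, $\mu\le\sum_i|\omega_i|\le4^j(N^2+2)\sqrt{2j}$.
\end{proof}

\section{From programs for channels to certificates}\label{sec:reduction}

In Sections~\ref{sec:cone}--\ref{sec:limit}, the pair $(\alpha,z)$ satisfies \eqref{eq:range}, and we assume that $Q_{\alpha,z}$ has a representation of size $N$ in dimensions $(d,4)$. Put $N_1\coloneqq N+5d+2$.

\subsection{A cone and its factorization}\label{sec:cone}

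For triples of Hermitian matrices $x=(Y,J,K)$ and $y=(W,A,B)$, define
\[
\langle x,y\rangle\coloneqq\sg\Tr[JA+KB-YW].
\]
We write $x\cdot y$ for the same bilinear expression on triples of complex numbers. Let $\cC_d$ be the closure of the convex cone of $d\times d$ triples with $J,K>0$ and
\begin{equation}
\sg\big(\Phi(W,J,K)-\Tr[WY]\big)\ge0\qquad\text{for all }W>0.\label{eq:cone}
\end{equation}
Let $\cC_d^*$ be its dual cone. Each positive definite triple $(W,J,K)$ gives a \emph{primal point} and a \emph{dual point},
\[
x=(\nabla_W\Phi,J,K),\qquad y=(W,\nabla_J\Phi,\nabla_K\Phi).
\]
By Proposition~\ref{prop:Phi} and Euler's identity, $x\in\cC_d$, $y\in\cC_d^*$, and $\langle x,y\rangle=0$. Both kinds of points are closed under direct sums and, by \eqref{eq:cov}, under invertible congruences. Taking limits shows that $ZxZ^\dag\in\cC_d$ and $ZyZ^\dag\in\cC_d^*$ for all points of size $n\le d$ and all $Z\in\C^{d\times n}$.

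\begin{lemma}\label{lem:factor}
There are maps $P:\cC_d\to\mathbb{P}_{N_1}$ and $P':\cC_d^*\to\mathbb{P}_{N_1}$, each the restriction of a semi-algebraic map, such that $\langle x,y\rangle=\Tr[P(x)P'(y)]$.
\end{lemma}

\begin{proof}
We may assume the form \eqref{eq:form2}. Indeed, the system in \eqref{eq:form1} becomes strictly feasible after we restrict it to the span of the ranges of its feasible values, and its dual then has the same value and no larger size.

Put $(t_1,t_2,t_3)=(\frac12,1,2)$, $(m_1,m_2,m_3)=(\frac12,\frac14,\frac14)$, and $Q_0=\sum_bm_bt_b^\alpha$. The three vectors $(1,t_b,t_b^\alpha)$ are linearly independent. Given $x=(Y,J,K)$, the equations
\[
\sum_bM_b=I-K,\qquad\sum_bt_bM_b=I-J,\qquad\sum_bt_b^\alpha M_b=Q_0I-Y
\]
therefore define $M_1,M_2,M_3$ as affine functions of $x$, with $M_b=m_bI$ at $x=0$. When $J,K,M_b>0$, the matrices $J\oplus\bigoplus_bt_bM_b$ and $K\oplus\bigoplus_bM_b$ are the Choi operators of two channels with four classical outputs. For these channels,
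\[
\sg\big(Q_{\alpha,z}(\cN\|\cM)-Q_0\big)=\inf_{W>0,\ \Tr[W]=1}\sg\big(\Phi(W,J,K)-\Tr[WY]\big).
\]

Let $\mathcal{D}$ be the set of $x$ for which $J,K,M_b\ge0$ and the program has a feasible point with $f\ge\sg Q_0$. It is described by a system of size $N+5d+1$, and it contains every sufficiently small interior point of $\cC_d$. Mixing an arbitrary $x\in\mathcal{D}$ with such a point makes all five blocks positive definite, so $\mathcal{D}\subseteq\cC_d$. Lemma~\ref{lem:GPT} and homogeneity now give the factorization for interior $x$ and all $y\in\cC_d^*$.

Compress each $P(x)$ to the span of the ranges of all $P'(y)$. A finite sum of matrices $P'(y)$ is positive definite on this span, so $P$ is now bounded on bounded sets. The factorization thus extends to all of $\cC_d$ by taking limits. It extends bilinearly to the real spans of the pairs $(x,P(x))$ and $(y,P'(y))$. Redefine $P(x)$ as the positive semi-definite matrix of least norm for which $(x,P(x))$ lies in the first span, and redefine $P'(y)$ likewise. These choices are semi-algebraic.
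\end{proof}

\subsection{Dividing the size by the dimension}

The next proposition is the reason that no structure needs to be assumed of the program.

\begin{proposition}\label{prop:blocks}
Let $4n\le d$ and $N_0\coloneqq\lfloor2N_1/d\rfloor$. Given finitely many primal points $x$ and dual points $y$ of size $n$, there are block matrices $(P_{uu'}(x)),(P'_{vv'}(y))\in\mathbb{P}_{nN_0}$ such that
\begin{equation}
\Tr[P_{uu'}(x)P'_{v'v}(y)]=x_{uu'}\cdot y_{v'v}\qquad\text{for all }u,u',v,v'.\label{eq:entrywise}
\end{equation}
\end{proposition}

\begin{proof}
Put $m=d-2n$. For an invertible $G\in\mathbb{M}_d$ and $a,b\in\C^{m\times n}$, let
\[
Z(a)\coloneqq G\begin{bmatrix}I_n\\0\\a\end{bmatrix},\qquad Z'(b)\coloneqq(G^\dag)^{-1}\begin{bmatrix}0\\I_n\\b\end{bmatrix},
\]
so that $T\coloneqq Z(a)^\dag Z'(b)=a^\dag b$. With the maps of Lemma~\ref{lem:factor}, define
\[
S_x(a)\coloneqq P(Z(a)xZ(a)^\dag)^{1/2},\qquad R_y(b)\coloneqq P'(Z'(b)yZ'(b)^\dag)^{1/2}.
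\]
The maps $G\mapsto Z(0)$ and $G\mapsto Z'(0)$ are continuous and open. We can therefore choose $G$ so that all $S_x$ and $R_y$ are differentiable at zero. We have
\begin{equation}
\|R_y(b)^\dag S_x(a)\|_2^2=\langle x,TyT^\dag\rangle.\label{eq:quartic}
\end{equation}
The product $R_y(b)^\dag S_x(a)$ vanishes when $a=0$ or $b=0$. It thus equals $(R_y(b)-R_y(0))^\dag(S_x(a)-S_x(0))$. Scaling $a$ and $b$ to zero shows that \eqref{eq:quartic} also holds for the derivatives at zero, which we write as
\[
\sum_{i,u}\big(a_{iu}S^+_{xiu}+\overline{a_{iu}}S^-_{xiu}\big),\qquad\sum_{j,v}\big(b_{jv}R^+_{yjv}+\overline{b_{jv}}R^-_{yjv}\big).
\]

Multiply $a$ and $b$ by independent phases and average. The right side of \eqref{eq:quartic} is unchanged, and the left side becomes a sum of four squared norms, one for each pair of signs. Each of them vanishes when $a^\dag b=0$. Take $a$ with the single nonzero column $e_i+\zeta e_j$ and $b$ with the single nonzero column $\overline\zeta e_i-e_j$, where $i\ne j$. Comparing coefficients of $\zeta$ and $\overline\zeta$ gives
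\[
(R^\pm_{yjv})^\dag S^\mp_{xiu}=0,\qquad(R^\pm_{yjv})^\dag S^\pm_{xiu}=\delta_{ij}M^\pm_{yv,xu}
\]
for matrices $M^\pm_{yv,xu}$ that do not depend on $i$. Assemble them into block matrices $M^\pm$. Then $I_m\otimes(M^+\oplus M^-)$ factors through $\C^{N_1}$, so
\[
\operatorname{rank}M^++\operatorname{rank}M^-\le N_1/m\le2N_1/d.
\]
Hence we can write $M^+_{yv,xu}\oplus\overline{M^-_{yv,xu}}=\hat R_{yv}^\dag\hat S_{xu}$, where $\hat R_{yv}$ and $\hat S_{xu}$ have $N_0$ rows. The averaged identity reads
\[
\langle x,TyT^\dag\rangle=\Big\|\sum_{u,v}\overline{T_{uv}}\,\hat R_{yv}^\dag\hat S_{xu}\Big\|_2^2.
\]
Since $m\ge n$, the matrix $T$ is arbitrary. Comparing coefficients gives \eqref{eq:entrywise} with $P_{uu'}(x)=\hat S_{xu}\hat S_{xu'}^\dag$ and $P'_{v'v}(y)=\hat R_{yv'}\hat R_{yv}^\dag$.
\end{proof}

\subsection{The quadratic limit}\label{sec:limit}

Let $J_\eta$ and $K_\eta$ be positive definite diagonal $2\times2$ matrices. With $D=\diag(\sqrt{w_1},\sqrt{w_2})$ and $E=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, consider
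\begin{equation}
(W,J,K)=\begin{cases}(D(I+\varepsilon E)D,\ J_\eta,\ K_\eta)&\text{if }\alpha<1,\\(D^2,\ J_\eta+\varepsilon E,\ K_\eta)&\text{if }\alpha>1.\end{cases}\label{eq:perturb}
\end{equation}
Let $H_\eta(w_1,w_2)$ be the coefficient of $\varepsilon^2$ in $\Phi(W,J,K)$.

\begin{lemma}\label{lem:power}
If $(\alpha,z)\notin\{(1/2,1/2),(2,1)\}$, there are $\theta\in(0,1)$ and matrices $J_\eta,K_\eta$ such that $H_\eta(1,1)>0$ for small $\eta>0$ and
\begin{equation}
\lim_{\eta\downarrow0}\frac{H_\eta(w_1,w_2)}{H_\eta(1,1)}=w_1^\theta w_2^{1-\theta}\qquad\text{for all }w_1,w_2>0.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:hessian}.
\end{proof}

\begin{proposition}\label{prop:family}
In the situation of Lemma~\ref{lem:power}, if $8n\le d$, then there is a certificate family of type $(2N_0,1,n)$ for this $\theta$.
\end{proposition}

\begin{proof}
Index $\C^{2n}$ by pairs $ua$ with $a\in\{1,2\}$. For an instance $(w,X)$ with $k=1$, let $D=\diag(\sqrt{w_u})\otimes I_2$, and let $E$ have the $2\times2$ blocks
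\[
E_{uv}=\begin{bmatrix}0&X_{uv}\\\overline{X_{vu}}&0\end{bmatrix}.
\]
Define $(W,J,K)$ by \eqref{eq:perturb}, with $I_n\otimes J_\eta$ and $I_n\otimes K_\eta$ in place of $J_\eta$ and $K_\eta$. Let $x$ and $y$ be its primal and dual points, and let $\hat y\coloneqq D^{-1}yD^{-1}$. Let $Z$ be the component of $x$ or $\hat y$ that is paired with the perturbed component. Thus $Z=\nabla_W\Phi$ if $\alpha<1$, and $Z=D^{-1}(\nabla_J\Phi)D^{-1}$ if $\alpha>1$.

By invariance under diagonal unitaries, the Hessian of $\Phi$ in the perturbed argument does not couple an off-diagonal entry to any entry other than its transpose. By additivity, each coefficient is that of the corresponding $2\times2$ problem. Hence
\begin{equation}
X''_{uv}\coloneqq\frac{Z_{u1,v2}}{\varepsilon H_\eta(1,1)}=\frac{H_\eta(w_u,w_v)}{H_\eta(1,1)\sqrt{w_uw_v}}X_{uv}+O(\varepsilon).
\end{equation}
By Lemma~\ref{lem:power}, $X''\to X'$ if we let $\varepsilon\downarrow0$ and then $\eta\downarrow0$.

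Fix a dense sequence of instances that begins with $w_u=1$, $X=0$. At stage $i$, choose $\eta$ and $\varepsilon$ so that $|X''_{uv}-X'_{uv}|\le1/i$ for the first $i$ instances. Apply Proposition~\ref{prop:blocks} to their points $x$ and $\hat y$, and group the resulting matrices into $n\times n$ arrays of blocks of size $2N_0$. Let $P$ be the array attached to $\hat y$ if $\alpha<1$, and to $x$ if $\alpha>1$. Let $P'$ be the other array, divided by $\varepsilon^2H_\eta(1,1)$. Let $P_0$ and $P_0'$ be the $(1,1)$ blocks for the first instance. Then $\Tr[P_0P_0']=0$ by \eqref{eq:entrywise}.

Among the three components $D^{-1}WD^{-1}$, $J$, and $K$, only the perturbed one differs from its value for the first instance, and it differs by $\varepsilon E$. In both cases it enters the pairing with a minus sign. So for blocks taken from any two of the instances, \eqref{eq:entrywise} gives
\[
\Tr\big[(P_{uv}-\delta_{uv}P_0)^\dag(P'_{u'v'}-\delta_{u'v'}P'_0)\big]=-\overline{X_{uv}}X''_{u'v'}-X_{vu}\overline{X''_{v'u'}}.
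\]
This is the orthogonality required in (a), with $X''$ in place of $X'$. Condition (b) follows from $\langle x,y\rangle=0$.

Put $e_u=c(P_{uu})+|X_{uu}|^2$ and $e'_v=c'(P'_{vv})+|X''_{vv}|^2$. As in \eqref{eq:pair},
\[
\Tr[P_{uu}P'_{vv}]\le e_u+e'_v\le(1+e_u)(1+e'_v).
\]
Apply Lemma~\ref{lem:John} to the convex hull of all the matrices $P_{uu}/(1+e_u)$, and let $A$ be the maximizer. Conjugate all primal blocks by $A^{-1/2}$, with the inverse taken on the support, and all dual blocks by $A^{1/2}$. Every primal block is supported on the range of $A$, so all pairings are preserved. We now have
\begin{equation}
P_{uu}\le2N_0(1+e_u)I,\qquad P'_{vv}\le(1+e_v')I.\label{eq:bounded}
\end{equation}

For each fixed instance, the first equality in \eqref{eq:cost}, with $X''$ in place of $X'$, bounds $e_u$ and $e'_v$ uniformly in $i$. The arrays therefore converge along a diagonal subsequence. Let $\cS$ be the span of the limiting primal vectors in (a). Then (a), (b), and \eqref{eq:bounded} hold for a dense set of instances, and by the same compactness argument they hold for all instances. Part 4 of Lemma~\ref{lem:basic} turns \eqref{eq:bounded} into (c).
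\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n=2^j$ with $j=\lfloor\log_2d\rfloor-3$. Proposition~\ref{prop:family} and Theorem~\ref{thm:core} give
\begin{equation}
\left(\frac{4(N+5d+2)}{d}\right)^2+2\ge\theta_*\sqrt{j/2},
\end{equation}
which proves the lower bound.

For $d_A=1$, a representation makes $\sg Q_{\alpha,z}$ jointly concave on states. Outside the range \eqref{eq:range}, representations therefore cannot exist in all dimensions.

The two remaining cases are known \cite{HW,FF}. For $(1/2,1/2)$, the quantity is the infimum of $\frac12\Tr[AJ^\cN+BJ^\cM]$ over states $\rho$ and Hermitian $A,B$ subject to
\[
\begin{bmatrix}A&\rho\otimes I\\\rho\otimes I&B\end{bmatrix}\ge0.
\]
For $(2,1)$, we have $\Phi(W,J,K)=\Tr[WJK^{-1}J]$. The quantity is then the least $t$ for which some $Y$ satisfies
\[
\Tr_B[Y]\le tI,\qquad\begin{bmatrix}Y&J^\cN\\J^\cN&J^\cM\end{bmatrix}\ge0.
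\]
Both programs have size $2d_Ad_B+d_A$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:factor} uses only one level set of $Q_{\alpha,z}$. The lower bound therefore also holds if the left side of \eqref{eq:form1} or \eqref{eq:form2} is replaced by a strictly increasing function of it. Taking a root or a logarithm does not help.
\end{remark}

\section{Other kinds of semi-definite programs}\label{sec:other}

\subsection{Dimension-free programs for states}

Rational matrix powers and geometric means, in their ranges of concavity or convexity, have representations in which one fixed block pattern works in every dimension \cite{HNS,FS}. So do the measured R\'enyi quasi-entropies of rational order \cite{HW}. The nonexceptional $\alpha$-$z$ quasi-entropies do not.

\begin{corollary}\label{cor:states}
Let $(\alpha,z)$ satisfy \eqref{eq:range} and differ from $(1/2,1/2)$ and $(2,1)$. Write $L(Z)=L_0\otimes I+\sum_{i=1}^mL_i\otimes Z_i$, with Hermitian variables $Z_i$. There are no fixed Hermitian matrices $L_0,\dots,L_m,L',L''$ for which either
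\begin{equation}
\sg Q_{\alpha,z}(\rho\|\sigma)=\inf_Z\big\{\Tr[Z_1\rho]+\Tr[Z_2\sigma]:L(Z)\ge0\big\}\label{eq:free1}
\end{equation}
or
\begin{equation}
\sg Q_{\alpha,z}(\rho\|\sigma)=\sup_Z\big\{\Tr[Z_1]:L(Z)+L'\otimes\rho+L''\otimes\sigma\ge0\big\}\label{eq:free2}
\end{equation}
holds for all positive definite $\rho$ and $\sigma$ of all sizes.
\end{corollary}

\begin{proof}
Assume \eqref{eq:free1}. As in \cite{HW}, conjugation by $W^{1/2}$ shows that the same program, with $L_0\otimes W$ in place of $L_0\otimes I$, computes $\sg\Phi(W,\rho,\sigma)$. Making $W=\rho_R\otimes I$ a variable gives a representation for channels of size $O(d_Ad_B)$. Allowing singular $\rho_R$ does not change the infimum, by convexity of the feasible set. This contradicts Theorem~\ref{thm:main}.

Now assume \eqref{eq:free2}. Replace $I$ by a variable $Z_0\ge0$ and $(\rho,\sigma)$ by $(J,K)$. We claim that $\sup\Tr[WZ_1]=\sg\Phi(W,J,K)$ for all $W>0$. By conjugation and homogeneity, this is the supremum when $Z_0=sW^{-1}$, for any fixed $s>0$. Given an arbitrary feasible point, choose $s$ with $sW^{-1}\ge Z_0$. Add to it $sW^{-1}-Z_0$ times a scalar feasible point of \eqref{eq:free2} with $\rho=\sigma=\delta$ and objective value at least $-2\delta$. This reduces to the case $Z_0=sW^{-1}$, and letting $\delta\downarrow0$ proves the claim. By the minimax theorem, \eqref{eq:channel} is then the supremum of $t$ over feasible points with $\Tr_B[Z_1]\ge tI$. This representation again has size $O(d_Ad_B)$.
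\end{proof}

For states, we do not exclude programs of linear size that lack this block form.

\subsection{Programs that give up one requirement}

The Petz and sandwiched quantities of channels do have exact programs if we allow quadratic size and nonlinear preprocessing of the Choi operators.

\begin{proposition}\label{prop:positive}
Let $\alpha\ne1$ be rational, with either $z=1$ and $\alpha\in(0,2]$, or $z=\alpha\ge1/2$. For channels with positive definite Choi operators $J$ and $K$, the quantity $Q_{\alpha,z}(\cN\|\cM)$ is the value of a semi-definite program of size $O_\alpha(d_A^2d_B^2)$ whose data are formed from $J^{1/2}$ and $K^{\pm1/2}$.
\end{proposition}

\begin{proof}
Put $A=J^{1/2}WJ^{1/2}$, $B=K^{1/2}WK^{1/2}$, and $G=J^{1/2}K^{-1/2}$. The identity
\[
(W^{1/2}JW^{1/2})^p=W^{1/2}J^{1/2}A^{p-1}J^{1/2}W^{1/2}
\]
and its analogue for $K$ give $\Phi=\Tr[(A^{p-1}GB^{q+1}G^\dag)^z]$. For $z=1$, this is $\Tr[A^{\alpha-1}GB^{2-\alpha}G^\dag]$. For $z=\alpha$, it is $\Tr[(GB^{1/\alpha}G^\dag)^\alpha]$; compare \cite{CMW}. In that case Young's inequality gives
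\[
\sg\Phi=\inf_{Z>0}\sg\big(\alpha\Tr[Z^{1-1/\alpha}GB^{1/\alpha}G^\dag]+(1-\alpha)\Tr[Z]\big).
\]
The matrices $A$ and $B$ are linear in $W=\rho_R\otimes I$. By \cite{FS}, the function $(A,B)\mapsto\Tr[A^{1-t}GB^tG^\dag]$ has a representable hypograph for rational $t\in[0,1]$ and a representable epigraph for rational $t\in[1,2]$, both of the stated size. These are the cases needed for $\alpha>1$ and $\alpha<1$, respectively.
\end{proof}

\begin{remark}\label{rem:approx}
Exactness is essential in Theorem~\ref{thm:main}. For $0<\alpha<1$, the Pusz--Woronowicz calculus \cite{PW} gives
\[
\Tr[\rho^\alpha\sigma^{1-\alpha}]=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\!\min_Z\big\{\Tr[\rho(I-Z)(I-Z)^\dag]+t\Tr[\sigma Z^\dag Z]\big\}\,t^{\alpha-2}dt.
\]
A finite quadrature approximates the scalar identity within $\varepsilon(\rho+\sigma)$, and hence approximates the matrix identity within $\varepsilon\Tr[\rho+\sigma]$. The resulting program has the form \eqref{eq:free1}. For every fixed additive accuracy, it gives a program of linear size for the Petz quasi-entropy of channels.
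\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that the fidelity and the Petz quantity of order two are the only $\alpha$-$z$ R\'enyi relative entropies of channels, with $\alpha\ne1$, that have exact programs of linear size affine in the Choi operators. In the data-processing range, the obstruction is a fractional power in the second derivative. It forces a definite increase in the weight of the constraint space at every doubling.

Three questions remain. First, we do not know the minimal size of a representation in the nonexceptional cases, or even whether it is always finite for rational parameters. Second, it would be good to remove the block-form assumption from Corollary~\ref{cor:states}. Third, one could ask for a quantitative version of the argument that bounds the size of dimension-free approximations in terms of their accuracy.

\appendix

\section{Second derivative at commuting operators}\label{app:hessian}

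\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $\rho_i=w_i(J_\eta)_{ii}$ and $\sigma_i=w_i(K_\eta)_{ii}$. Put $\nu_i=\rho_i^p\sigma_i^q$ and $Q_i=\nu_i^z=\rho_i^\alpha\sigma_i^{1-\alpha}$. For the choices below and small $\eta$, we have $\rho_1\ne\rho_2$, $\sigma_1\ne\sigma_2$, and $\nu_1\neq\nu_2$.

Suppose that two real $2\times2$ matrices $\rho$ and $\sigma$ have these eigenvalues, and that their eigenbases differ by an angle $\varphi$. Then $\rho^p\sigma^q$ has determinant $\nu_1\nu_2$ and trace
\[
\nu_1+\nu_2+(\rho_1^p-\rho_2^p)(\sigma_2^q-\sigma_1^q)\sin^2\varphi.
\]
Hence $Q_{\alpha,z}(\rho\|\sigma)=Q_1+Q_2+R\varphi^2+O(\varphi^4)$, where
\[
R\coloneqq z\,\frac{Q_1-Q_2}{\nu_1-\nu_2}\,(\rho_1^p-\rho_2^p)(\sigma_2^q-\sigma_1^q).
\]

For $\alpha<1$, use \eqref{eq:cov} to write the perturbed $\rho$ as $(I+\varepsilon E)^{1/2}\diag(\rho_1,\rho_2)(I+\varepsilon E)^{1/2}$. To leading order, its eigenvalues move by $\pm\varepsilon^2\rho_1\rho_2/(\rho_1-\rho_2)$, and its eigenbasis turns by $\frac\varepsilon2\frac{\rho_1+\rho_2}{\rho_1-\rho_2}$. The same formulas hold for $\sigma$. Therefore
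\begin{multline}
H_\eta=\frac R4\left(\frac{\rho_1+\rho_2}{\rho_1-\rho_2}-\frac{\sigma_1+\sigma_2}{\sigma_1-\sigma_2}\right)^2\\
+\alpha\frac{\rho_2Q_1-\rho_1Q_2}{\rho_1-\rho_2}+(1-\alpha)\frac{\sigma_2Q_1-\sigma_1Q_2}{\sigma_1-\sigma_2}.\label{eq:H1}
\end{multline}
For $\alpha>1$, the matrix $\sigma$ is fixed and $\rho$ acquires the off-diagonal entry $\varepsilon\sqrt{w_1w_2}$. Therefore
\begin{equation}
H_\eta=w_1w_2\left(\frac{R}{(\rho_1-\rho_2)^2}+\alpha\frac{Q_1/\rho_1-Q_2/\rho_2}{\rho_1-\rho_2}\right).\label{eq:H2}
\end{equation}

Fix $M>\max\{p/|q|,|q|/p\}$, and choose the diagonals of $J_\eta$ and $K_\eta$ from an applicable row of the following table.
\[
\begin{array}{l|c|c|c|c}
\text{case}&J_\eta&K_\eta&\text{leading term of }H_\eta&\theta\\\hline
\alpha<1,\ q<1&(1,\eta^M)&(\eta,1)&zQ_1(\sigma_2/\sigma_1)^q&1-q\\
\alpha<1,\ p<1&(1,\eta)&(\eta^M,1)&zQ_2(\rho_1/\rho_2)^p&p\\
\alpha>1,\ q>-1&(1,\eta)&(1,\eta)&zQ_1(\sigma_2/\sigma_1)^q\,w_2/w_1&-q\\
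\alpha>1,\ 1<p<2&(1,\eta)&(1,\eta^M)&zQ_2(\rho_1/\rho_2)^p\,w_2/w_1&p-1
\end{array}
\]
In every row, $\rho_2/\rho_1\to0$ and $\sigma_1^q/\sigma_2^q\to0$. The ratio $\nu_2/\nu_1$ tends to zero in the first and third rows, and to infinity in the others. So the first term of \eqref{eq:H1} or \eqref{eq:H2} is asymptotic to the entry in the table.

The remaining terms are $O(Q_1+Q_2)$ in the first two rows, zero in the third, and $O(Q_2/\eta)$ in the fourth. In each case they are negligible. Since $Q_i$ is proportional to $w_i$, each leading term is a positive function of $\eta$ times $w_1^\theta w_2^{1-\theta}$, with $0<\theta<1$.

Because $p+q=1/z>0$, the only points of \eqref{eq:range} not covered by the table are $(p,q)=(1,1)$ and $(p,q)=(2,-1)$. These are the two exceptions.
\end{proof}

\end{document}
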